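# How Much Noise Makes Sparse Networks Generalize on Arbitrary Data? Sharp Bounds Below the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsely connected two-layer ReLU networks are known to generalize below the edge of stability when their inputs are uniform on a sphere, at a rate approaching $n^{-1/6}$. Diffusion models receive a different kind of input, namely arbitrary data plus Gaussian noise. We prove a generalization bound for every input distribution. It depends on one covering number of the patch distribution, and its constants are free of the ambient dimension. On the sphere it more than doubles the limiting exponent.

For noised data the bound is sharp. Suppose that each input has $J$ patches of dimension $m\ge3$, that the clean patches are bounded and close to an $r$-dimensional subspace, and that the noise level is $\sigma$. Up to logarithms, the worst-case gap is
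$$\min\Big\{1,\ J\,\sigma^{-\frac{r-1}{2}}\,(nJ)^{-\frac{m+3}{3(m+1)}}\Big\}.$$
The choice $r=m$ covers all bounded data. The leading factor $J$ is the price of global pooling. For patchwise denoisers it disappears, and at a fixed noise level larger images bring the gap down to the parametric rate.

## 1. Introduction

Liang et al. (2026a) attribute the success of diffusion models to local connectivity. They support this view by studying two-layer networks that read an input in $\mathbb R^d$ through $J$ patches of dimension $m$. If the input is uniform on the sphere and $m<d(d-3)/(d+3)$, their Theorem 5.4 bounds the generalization gap of every bounded stable network by
$$\mathrm{poly}(J)\cdot n^{-\alpha},\qquad \alpha=\frac{(d-m)(d+3)}{2(d-m)(d+3)+4d^2},\tag{1}$$
up to logarithms and constants that depend on $d$. If the patches themselves lie on a sphere, their Theorem 5.5 shows that a stable network can fit arbitrary labels.

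Neither theorem covers the input of a diffusion model. That input is $x_0+\sigma\epsilon$, where the law of $x_0$ is unknown and its patches may be strongly dependent. At high noise it resembles the first case, and at low noise it may resemble the second. How much noise is needed before stability guarantees generalization, whatever the data?

We answer this question up to logarithms. Put
$$\gamma=\min\Big\{\frac12,\ \frac{m+3}{3(m+1)}\Big\}>\frac13 .\tag{2}$$
If the clean patches have effective dimension $r\le m$, the gap is at most $J\sigma^{-(r-1)/2}(nJ)^{-\gamma}$ (Theorem 5.2). For $m\ge3$ this is optimal jointly in $n$, $J$ and $\sigma$ (Theorem 5.3). The patch size determines the exponent of $n$, while the effective dimension determines the cost of lowering the noise.

The upper bound comes from a theorem with no assumption on the inputs. We show that stability bounds the path norm on every symmetric convex cell that lies deep in the patch cloud (Section 3). Generalization then depends only on how many such cells are needed to cover the cloud (Section 4). Gaussian noise separates the depth contours of any distribution, and convex geometry turns this separation into a small cover.

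The sharp rate also shows when more patches help. Under global pooling the worst-case gap grows like $J^{1-\gamma}$. When the network makes one prediction per patch, as a denoiser does, the corresponding term decays like $J^{-\gamma}$ (Section 6).

## 2. Related Work

**Generalization below the edge of stability.** Gradient descent tends to keep the largest Hessian eigenvalue near or below $2/\eta$ (Cohen et al., 2021). Mulayoff et al. (2021) and Nacson et al. (2023) convert this constraint into a weighted path norm bound by testing the tangent features against the all-ones vector. Qiao et al. (2024) and Liang et al. (2025) derive generalization bounds from it. The closest result to ours is (1), which also appears in Liang et al. (2026b). We keep its architecture and stability class, and localize the test vector.

**Half-space depth.** Liang et al. (2026c) brought Tukey depth into this analysis. They split the input space of a fully connected network into one deep and one shallow region, and identify the single split as a source of looseness. We use all depth levels and subdivide each into cells. Our lower bound builds on the rarely active neurons of Liang et al. (2025; 2026c), which we superpose in the manner of ridgelets (Candès, 1999).

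**Convex geometry.** Our cells for noised data are Macbeath regions (Ewald et al., 1970; Bárány & Larman, 1988). Covers of the size we need are known in polytope approximation (Dudley, 1974; Arya et al., 2017; Abdelkader & Mount, 2018). The effect of noise on convex hulls has been studied in smoothed analysis (Devillers et al., 2016).

**Memorization in diffusion models.** Wu et al. (2025) show that large steps keep a one-dimensional denoiser away from the empirical score. Kamb & Ganguli (2025) and Hunt et al. (2026) analyze ideal local denoisers. Our bounds instead hold uniformly over stable networks of any width.

## 3. Stability Constrains the Network on Every Deep Cell of the Patch Cloud

### 3.1. Setup

**Network and loss.** Let $\pi_1,\dots,\pi_J:\mathbb R^d\to\mathbb R^m$ be arbitrary coordinate projections, and let $\phi(t)=\max\{t,0\}$. We study networks of any finite width,
$$f_\theta(x)=\frac1J\sum_{j=1}^J h_\theta(\pi_jx),\qquad h_\theta(z)=\beta+\sum_{k}v_k\,\phi(w_k^\top z-b_k),\tag{3}$$
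with $v_k,\beta\in\mathbb R^q$. The case $q=1$ is the model of Liang et al. (2026a). The loss is $\mathcal L(\theta)=\frac1{2n}\sum_i\|f_\theta(x_i)-y_i\|^2$.

**Definition 3.1** (Below the edge of stability; Qiao et al., 2024). The class $\Theta_{\rm BEoS}$ consists of all $\theta$ with $\lambda_{\max}(\nabla^2\mathcal L(\theta))\le2/\eta$. As in earlier work, no training patch may have zero preactivation, so the Hessian exists.

**Generalization gap.** The pairs $(x_i,y_i)$ are independent, with $\|y_i\|_\infty\le D$. They need not be identically distributed. Fix $M\ge1$, and let $\bar f$ be $f$ with each coordinate clipped to $[-M,M]$. For a fixed $f$, define
$$\widehat R(f)=\frac1n\sum_i\|\bar f(x_i)-y_i\|^2,\qquad R(f)=\mathbb E\widehat R(f).$$
We bound
$$\mathrm{Gap}=\sup_{\theta\in\Theta_{\rm BEoS}}|R(f_\theta)-\widehat R(f_\theta)|.$$
Clipping has no effect when $\|f_\theta\|_\infty\le M$, so the supremum includes every network covered by (1).

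**Notation.** Put $N=nJ$ and $A=(M+D)^2(1+1/\eta)$. The empirical patch law is $\nu_n=N^{-1}\sum_{i,j}\delta_{\pi_jx_i}$, and the patch law is $\nu=\mathbb E\nu_n$. We write $B_t^m$ for the centered closed ball of radius $t$ in $\mathbb R^m$.

Unless stated otherwise, $c$ and $C$ depend only on $m$ and $q$. The symbol $\lessapprox$ hides a factor $C\log^C(eN/(\sigma\delta))$, with $\sigma$ or $\delta$ omitted when it does not occur. Nothing hidden depends on $d$.

**Definition 3.2** (Deep cells). The depth region $\Omega_p(\nu)$ is the set of $z\in\mathbb R^m$ such that every closed half-space containing $z$ has $\nu$-mass at least $p$. It is closed and convex. A *$p$-cell* of $\nu$ is a centrally symmetric convex body whose double, taken about its center, lies in $\Omega_p(\nu)$.

### 3.2. A Toy Example: Noise Gives a Circle an Interior

Take patches that are uniform on the unit circle. Every point of the circle has depth zero, so no cell carries any mass. This is the memorization regime.

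Now add noise of size $\sigma$. Informally, the circle becomes a ring of width $\sigma$, and a rectangle of width $\sigma$ and length $\sqrt\sigma$ fits along it. About $\sigma^{-1/2}$ such cells cover most of the ring. This count is the factor $\sigma^{-(r-1)/2}$ with $r=2$. Covering by discs would need $\sigma^{-1}$ cells, so the capacity bound must adapt to the shape of the cell.

### 3.3. BEoS Implies a Local Capacity Bound

For a cell $E$ with center $z_0$, put $\|w\|_E=\max_{z\in E}w^\top(z-z_0)$. Let $\mathcal K(E)$ be the set of filters with $w_k\ne0$ whose hyperplane $w_k^\top z=b_k$ meets $E$. All other filters are affine on $E$.

**Theorem 3.3** (Local path norm bound). *For every dataset, every $\theta\in\Theta_{\rm BEoS}$ and every $p$-cell $E$ of $\nu_n$,*
$$\sum_{k\in\mathcal K(E)}\|v_k\|\,\|w_k\|_E\le\frac{CJ}{\eta\,p}.\tag{4}$$

Appendix A gives the proof. It finds about $pN$ patches that surround the cell and tests the Hessian only on the examples containing them. The all-ones test allows a path norm of order $p^{-2}$ for filters that fire on a fraction $p$ of the patches. The bound (4) is stronger when $p<1/J$, the range that determines our rates. It involves neither the training loss nor the size of the inputs.

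## 4. One Covering Number Controls Generalization on Every Distribution

**Definition 4.1** (Depth covering number). $\Gamma_\nu(p)$ is the smallest integer $\Gamma\ge1$ with the following property. For every $p'\in[p,1]$, some family of at most $\Gamma$ $p'$-cells leaves uncovered a set of $\nu$-mass at most $\Gamma p'$.

The empty family shows that $\Gamma_\nu(p)\le\lceil1/p\rceil$, and the noiseless circle attains this value.

**Theorem 4.2** (Generalization on arbitrary inputs). *For all input distributions, all receptive fields and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Gap}\le CA\cdot\Gamma_\nu(N^{-\gamma})\cdot J\,N^{-\gamma}\,\log^3(eN/\delta).\tag{5}$$

Appendix B proves this without any independence among the patches of an example. It sorts the examples by the sum of the reciprocal depth levels of their patches. The same sum controls how rare an example is and how freely the network can vary on it.

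**Corollary 4.3** (The sphere). *If the inputs are uniform on $\mathbb S^{d-1}$ and $1\le m<d$, then with probability at least $1-\delta$,*
$$\mathrm{Gap}\lessapprox A\,J\,(nJ)^{-\gamma\frac{d-m}{d-1}}.$$

This exponent exceeds that of (1) throughout the range of (1). In that range $(d-m)(d+3)>6d$, so
$$\alpha<\frac{d-m}{4d}<\frac{d-m}{3d}<\gamma\,\frac{d-m}{d-1}.$$
For fixed $m$ and large $d$, the exponent rises from $1/6$ to $\gamma>1/3$. The corollary also covers every $m<d$, and its constants do not depend on $d$. It is proved in Appendix C.

## 5. The Noise Level Separates Generalization from Overfitting

**Definition 5.1** (Noised data). Let $0<\sigma\le1$ and $1\le r\le m$. An input is *$(r,\sigma)$-noised* if
$$x=x_0+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_d)\text{ independent of }x_0,$$
and all clean patches $\pi_jx_0$ have norm at most one and lie within distance $\sigma$ of a fixed $r$-dimensional subspace of $\mathbb R^m$.

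For $r=m$, the only requirement on the clean data is boundedness. In this section and the next, the examples are i.i.d.

**Theorem 5.2** (Generalization on all noised data). *For $(r,\sigma)$-noised inputs, arbitrary receptive fields and arbitrary bounded labels, with probability at least $1-\delta$,*
$$\mathrm{Gap}\lessapprox A\,J\,\sigma^{-\frac{r-1}2}\,(nJ)^{-\gamma}.$$

**Theorem 5.3** (Matching lower bound). *Let $m\ge3$, $q=M=1$ and $0<\eta<2$, and let the receptive fields be disjoint. For all $n,J,r,\sigma$, there is an $(r,\sigma)$-noised distribution with labels $\pm1$ for which*
$$\mathbb E\,\mathrm{Gap}\ge\frac{c}{\log^C(eN)}\min\Big\{1,\ J\,\sigma^{-\frac{r-1}2}(nJ)^{-\gamma}\Big\}.$$
*Here $c$ may also depend on $\eta$.*

The proofs are in Appendices C and D. For $m\ge3$ and $r\ge2$, the two theorems identify the critical noise level
$$\sigma_c=\big(J^{1-\gamma}n^{-\gamma}\big)^{2/(r-1)}.$$
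If $\sigma$ exceeds $\sigma_c$ by a sufficiently large polylogarithmic factor, all stable networks generalize on all such data. If $\sigma\le\sigma_c$, some distribution forces a gap that is at least inverse polylogarithmic.

## 6. Without Pooling, More Patches Reduce the Gap

Liang et al. (2026a) interpret the growth of $\alpha$ with $d$ as a blessing of dimensionality. Theorem 5.3 shows a limit to this interpretation on noised data. At fixed $n$, the worst stable pooled network deteriorates as patches are added. This concerns the worst case, and does not contradict their experiments on trained networks.

A denoiser, however, keeps one prediction per patch. We therefore remove the average from (3) and train with
$$\mathcal L(\theta)=\frac1{2nJ}\sum_{i,j}\|h_\theta(\pi_jx_i)-y_{ij}\|^2 .$$
The stability class, the risks and the gap now refer to this loss.

Let $\xi$ denote the clean example together with any annotations, independent of $\epsilon$. We allow all targets of the form
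$$y_j=Y_j(\xi,\pi_j\epsilon),\qquad \|y_j\|\le1+\|\pi_j\epsilon\|.$$
These include the noise $\pi_j\epsilon$, the clean patch $\pi_jx_0$, and their difference.

**Theorem 6.1** (Patchwise denoisers). *Suppose each coordinate belongs to at most $m$ receptive fields, as in any convolution. For $(r,\sigma)$-noised inputs,*
$$\mathbb E\,\mathrm{Gap}\lessapprox M^2(1+1/\eta)\Big(\sigma^{-\frac r2}\,n^{-\frac12}+\sigma^{-\frac{r-1}2}\,(nJ)^{-\gamma}\Big).\tag{6}$$
*Under the assumptions of Theorem 5.3, the worst case over such inputs and targets is at least $n^{-1/2}+\min\{1,\sigma^{-(r-1)/2}(nJ)^{-\gamma}\}$, up to constants and logarithms.*

The first term of (6) is the cost of seeing only $n$ clean examples. The second is the cost of fitting individual noisy patches, and it is the term that stability controls. At fixed $\sigma$, the bound reaches the parametric rate once $J\ge\sqrt n$, however dependent the clean patches are. Appendix E contains the proof.

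## 7. Discussion

We asked how much noise makes stability sufficient for generalization on arbitrary data. The answer is set by the number of deep cells needed to cover the patch cloud. Noise reduces this number to about $\sigma^{-(r-1)/2}$. The resulting rate connects the concentrated and spherical regimes of Liang et al. (2026a), and gives their notion of effective dimension a precise role.

Several questions remain open. The powers of the logarithms grow with $m$, so the bounds are meant for small patches. The lower bounds require $m\ge3$ and use random signs as targets. We do not claim that the power of $\sigma$ in the first term of (6) is optimal. Finally, we treat one hidden layer and one noise level at a time, and we bound the prediction gap rather than the quality of generated samples.

## A. Proof of Theorem 3.3

Dilations of $E$ are taken about its center $z_0$.

**Surrounding the cell.** Let $V$ be a $\frac14$-net of $2E$ in the norm whose unit ball is $2E-z_0$, with $|V|\le9^m$. Comparing support functions gives $\operatorname{conv}V\supset\frac32E$.

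Delete fewer than $pN$ training patches. Each point of $V$ remains in the convex hull of the others, since otherwise a separating half-space would contradict $V\subset\Omega_p(\nu_n)$. By Carathéodory's theorem, some group of at most $\kappa=(m+1)9^m$ remaining patches has a hull containing $V$.

Removing such groups one at a time produces $G=\lceil pN/\kappa\rceil$ disjoint groups, each with a hull containing $\frac32E$. This is the standard greedy passage from Tukey depth to Tverberg partitions.

For $k\in\mathcal K(E)$ we have $|w_k^\top z_0-b_k|\le\|w_k\|_E$. Its preactivation therefore reaches $\|w_k\|_E/2>0$ on $\frac32E$, and hence at some patch of every group. Let $I$ be the set of examples that contain a selected patch. Then $|I|\le\kappa G$, and
$$\sum_{i\in I}\frac1J\sum_j\mathbb 1\{w_k^\top\pi_jx_i>b_k\}\ge\frac GJ,\qquad \sum_{i\in I}\frac1J\sum_j\phi(w_k^\top\pi_jx_i-b_k)\ge\frac{G\|w_k\|_E}{2J}.\tag{7}$$

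**Testing the Hessian.** At the training inputs, the network is locally affine in the biases $b=(b_k)$ alone, and affine in the readouts $v=(v_k)$ alone. The corresponding diagonal blocks of the Hessian therefore contain no residual term. Writing $f_o$ for output coordinate $o$, we get
$$\frac1n\sum_{i,o}\nabla_\vartheta f_o(x_i)\nabla_\vartheta f_o(x_i)^\top\preceq\frac2\eta\,\mathrm{Id}\qquad\text{for }\vartheta\in\{b,v\}.\tag{8}$$
It follows that $\|\sum_{i\in I}\nabla_\vartheta f_o(x_i)\|^2\le2n|I|/\eta$.

The $b_k$-entry of this vector is $-v_{k,o}$ times the first sum in (7), and its $v_{k,o}$-entry is the second sum. Hence both $\sum_{k\in\mathcal K(E)}v_{k,o}^2$ and $\frac14\sum_{k\in\mathcal K(E)}\|w_k\|_E^2$ are at most
$$\frac{2n\kappa G}{\eta}\cdot\frac{J^2}{G^2}\le\frac{2\kappa^2J}{\eta p}.$$
Sum over $o$ and apply the Cauchy–Schwarz inequality. ∎

Stability was used only through (8). The same will be true of Theorem 4.2.

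## B. Proof of Theorem 4.2

Put $\mu=\max\{\frac12,\frac m{m+3}\}<1$, so that $\gamma=1/(1+2\mu)$.

### B.1. Entropy on a Cell and Concentration of Depth

**Lemma B.1.** *Consider sums of filters whose hyperplanes meet a cell $E$ and which satisfy $\sum_k\|v_k\|\|w_k\|_E\le W$. Their logarithmic covering number at accuracy $\tau$, in the supremum norm on $E$, is at most $C(W/\tau)^{2\mu}\log(e+W/\tau)$.*

*Proof.* By John's theorem, an affine change of variables places $E$ between $B^m_{1/\sqrt m}$ and $B^m_1$. Each output coordinate then becomes a combination of atoms $\phi(u^\top z-t)$, with $\|u\|=1$ and $|t|\le1$, whose coefficients have $\ell^1$-norm at most $\sqrt mW$.

We use Theorem 3 of Siegel (2025, arXiv version). It states that every such combination of $\ell^1$-norm at most one is approximated uniformly on $B_1^m$, within $CK^{-(m+3)/(2m)}$, by a $K$-term combination of $\ell^1$-norm at most one.

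For accuracy $\tau\le1$, take $K\asymp\tau^{-2m/(m+3)}$ and round all parameters to precision $c\tau/K$. This gives a cover of logarithmic size $C\tau^{-2m/(m+3)}\log(e/\tau)$. For $\tau>1$ the zero function suffices. Rescale and cover each output coordinate. ∎

**Lemma B.2.** *If $np\ge8$, then $\Omega_p(\nu)\subset\Omega_{p/4}(\nu_n)$ except with probability at most $2(2N+1)^{m+1}e^{-np/36}$.*

*Proof.* We use the classical double-sample argument. If the inclusion fails, some closed half-space $H$ has $\nu(H)\ge p$ and $\nu_n(H)<p/4$. An independent copy of the sample has $\nu_n'(H)\ge p/2$ with probability at least $1/2$, by Chebyshev's inequality.

Let $a_i,a_i'\in[0,1]$ be the fractions of patches of $x_i$ and $x_i'$ that lie in $H$, and put $S=\sum_i(a_i+a_i')$. On the joint event, $S\ge np/2$ and $\sum_i(a_i'-a_i)\ge S/3$.

Swap each pair $(x_i,x_i')$ independently at random, which preserves the joint law. Since $\sum_i(a_i'-a_i)^2\le S$, Hoeffding's inequality bounds the conditional probability for a fixed $H$ by $e^{-S/18}$. By Sauer's lemma, half-spaces select at most $(2N+1)^{m+1}$ subsets of the $2N$ patches. A union bound finishes the proof. ∎

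### B.2. The Generalization Bound

Write $p_*=N^{-\gamma}$, $\Gamma=\Gamma_\nu(p_*)$, $L=\log(eN/\delta)$ and $\lambda=1+1/\eta$. Let $p_0=C_0Lp_*$ for a large constant $C_0$.

The clipped loss is at most $q(M+D)^2$, and $Jp_*\ge\sqrt{J/n}$. So (5) is trivial if $J>n$ or $p_0>1$. Assume otherwise. Then $p_*\ge1/n$.

**Step 1: a deterministic class.** Call the numbers $2^{-i}\in[p_0,1]$ *levels*. There are at most $CL$ of them. At each level, fix a family of cells as in Definition 4.1.

Let $\mathcal F$ be the class of networks that satisfy
$$\sum_{k\in\mathcal K(E)}\|v_k\|\|w_k\|_E\le C\lambda J/p$$
for every level $p$ and each of its cells $E$. By Lemma B.2 and Theorem 3.3, with probability at least $1-\delta/2$ every stable network belongs to $\mathcal F$.

**Step 2: sorting the examples.** For a covered point $z$, let $p(z)$ be the largest level with a cell containing $z$, and let $E(z)$ be the first such cell. Put $p(z)=0$ if $z$ is uncovered. Every level satisfies $\nu\{p(z)<p\}\le\Gamma p$, and therefore $\nu\{p(z)=p\}\le2\Gamma p$. Define
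$$\Lambda(x)=\sum_{j=1}^J\frac1{p(\pi_jx)}\in[1,\infty].$$
Let $P$ be the average of the laws of the $x_i$. Linearity of expectation and a union bound give
$$\int_{\Lambda<\infty}\Lambda\,dP\le CJ\Gamma L,\qquad P(\Lambda=\infty)\le2J\Gamma p_0.$$
For powers of two $s\in[1,1/p_*]$, put $X_s=\{s\le\Lambda<2s\}$. Let $O$ be the complement of their union. By Markov's inequality,
$$P(X_s)\le CJ\Gamma L/s,\qquad P(O)\le CJ\Gamma Lp_*.\tag{9}$$

**Step 3: entropy on $X_s$.** On each cell write $h_\theta=a_E+g_E$, where $a_E$ is affine and $g_E$ collects the filters in $\mathcal K(E)$. On $X_s$ this gives $f_\theta=a+g$, where
$$a(x)=\frac1J\sum_ja_{E(\pi_jx)}(\pi_jx),\qquad g(x)=\frac1J\sum_jg_{E(\pi_jx)}(\pi_jx).$$
On every cell of level $p$, approximate $g_E$ within $\tau J/(2sp)$. The error in $g(x)$ is then at most $\tau\Lambda(x)/(2s)\le\tau$. In each cell, the ratio of path norm to accuracy is at most $C\lambda s/\tau$. There are at most $C\Gamma L$ cells, and Lemma B.1 applies to each.

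Every coordinate of $a$ lies in a fixed vector space of dimension at most $C\Gamma L$. Adding a fixed approximant of $g$ and clipping gives a VC-subgraph class of index at most $C\Gamma L$. For any probability measure $Q$, this class has logarithmic $L^2(Q)$ covering number at most $C\Gamma L\log(e+M/\tau)$ (van der Vaart & Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

Clipping is a contraction. So for every $Q$ supported on $X_s$, the clipped networks have entropy
$$H_s(\tau)\le C\Gamma L\Big[(\lambda s/\tau)^{2\mu}\log(e+\lambda s/\tau)+\log(e+M/\tau)\Big].$$

**Step 4: summation.** The squared loss is $C(M+D)$-Lipschitz in the clipped prediction. Apply symmetrization and Dudley's entropy integral to the $n_s$ examples that fall in $X_s$, and use $\mathbb E\sqrt{n_s}\le\sqrt{nP(X_s)}$. The expected contribution of $X_s$ to $\sup_{\mathcal F}|R-\widehat R|$ is at most
$$C(M+D)\sqrt{\frac{P(X_s)}n}\Big(M+D+\int_0^{CM}\sqrt{H_s(\tau)}\,d\tau\Big)\le CA\,\Gamma L^{3/2}\sqrt{\frac Jn}\;s^{\mu-\frac12}.$$
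Since $\mu\ge\frac12$, $s\le1/p_*$ and $N^{-1/2}=p_*^{\mu+1/2}$, we have $\sqrt{J/n}\,s^{\mu-1/2}\le Jp_*$.

There are at most $CL$ values of $s$, and $O$ contributes at most $C(M+D)^2P(O)$. By (9),
$$\mathbb E\sup_{\mathcal F}|R-\widehat R|\le CA\,\Gamma Jp_*L^{5/2}.$$
By McDiarmid's inequality, with probability at least $1-\delta/2$ the supremum exceeds its mean by at most $C(M+D)^2\sqrt{L/n}$. This term is absorbed because $Jp_*\ge n^{-1/2}$. ∎

## C. Proofs of Corollary 4.3 and Theorem 5.2

### C.1. Covering Convex Sets

The next lemma is known in polytope approximation (see Section 2). We prove part (b) in the form we need.

**Lemma C.1.** *Let $K\subset B_1^r$ be nonempty, compact and convex. Let $0<\varepsilon\le1$, and put $K_t=K+B^r_t$.*

*(a) The complement of $K_\varepsilon$ is covered by at most $C\varepsilon^{-(r-1)/2}$ closed half-spaces disjoint from $K$.*

*(b) $K_\varepsilon$ is covered by at most $C\varepsilon^{-(r-1)/2}\log(2/\varepsilon)$ symmetric convex bodies whose doubles lie in $K_{2\varepsilon}$.*

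*Proof.* (a) By Dudley (1974), a convex body of bounded diameter in $\mathbb R^r$ has an outer polytope approximation within Hausdorff distance $\varepsilon/2$ with at most $C\varepsilon^{-(r-1)/2}$ facets. Apply this to $K_{\varepsilon/2}$ and take the outer half-spaces of the facets.

(b) Put $Q=K_{2\varepsilon}$ and $\mathcal M(z)=(Q-z)\cap(z-Q)$. If $z'\in z+\frac15\mathcal M(z)$, convexity gives
$$\tfrac45\mathcal M(z)\subset\mathcal M(z')\subset\tfrac65\mathcal M(z).\tag{10}$$
Choose a maximal family of points $z_i\in K_\varepsilon$ for which the sets $U_i=z_i+\frac15\mathcal M(z_i)$ are disjoint. It is finite, because each $U_i$ contains a ball of radius $\varepsilon/5$.

For any $z\in K_\varepsilon$, the set $z+\frac15\mathcal M(z)$ meets some $U_i$. By (10), $\mathcal M(z)\subset\frac32\mathcal M(z_i)$, and so $z\in z_i+\frac12\mathcal M(z_i)$. These last bodies cover $K_\varepsilon$, and their doubles lie in $Q$. It remains to count them.

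Let $h_Q$ be the support function of $Q$, and consider the volume of the polar body,
$$\omega(z)=\operatorname{vol}(Q-z)^\circ=\frac1r\int_{\mathbb S^{r-1}}\big(h_Q(u)-u^\top z\big)^{-r}du .$$
The body $\mathcal M(z)^\circ$ lies in the difference body of $(Q-z)^\circ$. Its volume is therefore at most $C\omega(z)$, by the Rogers–Shephard inequality. John's theorem gives $\operatorname{vol}\mathcal M(z)\cdot\operatorname{vol}\mathcal M(z)^\circ\ge c$. Together with (10), this yields $\int_{U_i}\omega\ge c$. Also, $h_Q(u)-u^\top z\ge4\varepsilon/5$ for $z\in U_i$.

We claim that the pairs $(z,u)\in Q\times\mathbb S^{r-1}$ with $h_Q(u)-u^\top z\le s$ have measure at most $Cs^{(r+1)/2}$. This is immediate for $s\ge1$. For $s<1$, substitute $y=z+u$, and let $z'$ be the point of $Q$ nearest to $y$.

We have $1-s\le\operatorname{dist}(y,Q)\le1$, so by Steiner's formula $y$ lies in a set of volume at most $Cs$. The projection inequality $(y-z')^\top(z-z')\le0$ gives
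$$\|z-z'\|^2\le u^\top(z'-z)\le s .$$
For fixed $y$, the direction $u$ is thus within $\sqrt s$ of $y-z'$. Such directions have measure at most $Cs^{(r-1)/2}$, which proves the claim.

Summing over dyadic $s$ between $c\varepsilon$ and $C$, the number of bodies is at most
$$C\sum_i\int_{U_i}\omega\le C\sum_ss^{-r}s^{(r+1)/2}\le C\varepsilon^{-(r-1)/2}\log(2/\varepsilon).\qquad∎$$

**Lemma C.2** (Separated contours give small covers). *Let $0<\varepsilon\le T'\le T$. Suppose that*
$$\Omega_{p'}(\nu)\subset B^r_T\times B^{m-r}_{T'}\qquad\text{and}\qquad\Omega_{p'}(\nu)+B^m_\varepsilon\subset\Omega_p(\nu).$$
*Put $G=(T/\varepsilon)^{(r-1)/2}(T'/\varepsilon)^{m-r}\log(2T/\varepsilon)$. Then at most $CG$ $p$-cells cover $\mathbb R^r\times B_{T'}^{m-r}$, up to a set of mass at most $CGp'$.*

*Proof.* A closed convex set $S$ disjoint from $\Omega_{p'}$ has mass less than $(m+1)p'$. Otherwise the centerpoint theorem, applied to $\nu$ restricted to $S$, would give a point of $S$ that belongs to $\Omega_{p'}$.

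Cover $B^{m-r}_{T'}$ by at most $C(T'/\varepsilon)^{m-r}$ closed balls $B$ of radius $\varepsilon/6$. This factor is absent when $r=m$. For each $B$, let $K$ be the projection of $\Omega_{p'}\cap(\mathbb R^r\times B)$ onto $\mathbb R^r$. If $K$ is empty, the whole slab has mass less than $(m+1)p'$.

Otherwise apply Lemma C.1, rescaled by $T$, with accuracy $\varepsilon/4$. For each body $E$ from part (b), the double of $E\times B$ lies within distance $\varepsilon$ of $\Omega_{p'}$. Hence $E\times B$ is a $p$-cell. The rest of the slab is covered by the sets $H\times B$, with $H$ from part (a). These are closed, convex and disjoint from $\Omega_{p'}$. Summing their masses proves the lemma. ∎

### C.2. Noised Data

Rotate $\mathbb R^m$ so that the clean patches lie in $S=B_1^r\times B_\sigma^{m-r}$. Then $\nu$ is a mixture of the laws $\mathcal N(z_0,\sigma^2I_m)$ with $z_0\in S$. We use no other property of $\nu$.

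Fix $p\in(0,1]$ and put $L=\sqrt m+\sqrt{2\log(1/p)}$. A standard Gaussian vector $g\in\mathbb R^m$ has $\mathbb P(\|g\|>L)\le p$. The convex set $B^r_{1+L}\times B^{m-r}_{\sigma(1+L)}$ therefore has mass at least $1-p$, and it contains $\Omega_{4p}$.

Let $\|a\|\le\varepsilon:=\sigma/(2L)$. On $\{\|g\|\le L\}$, a shift by $a/\sigma$ changes the standard Gaussian density by a factor of at most $e$. Thus every half-space $H$ satisfies
$$\nu(H-a)\le e\,\nu(H)+p .$$
If $z\in\Omega_{4p}$ and $z+a\in H$, then $\nu(H-a)\ge4p$, and so $\nu(H)\ge p$. This proves $\Omega_{4p}+B^m_\varepsilon\subset\Omega_p$.

Apply Lemma C.2 with $p'=4p$, $T=1+L$ and $T'=\sigma(1+L)$. The mass outside $\mathbb R^r\times B_{T'}^{m-r}$ is at most $p$. We obtain
$$\Gamma_\nu(p)\le C\sigma^{-(r-1)/2}\log^C\!\big(e/(\sigma p)\big).\tag{11}$$
Theorem 5.2 now follows from Theorem 4.2. ∎

### C.3. The Sphere

The patch law is rotation invariant, and each one-dimensional marginal has density proportional to $(1-s^2)^{(d-3)/2}$. For $0\le t<1$, the substitution $1-s^2=(1-t^2)y$ writes its upper tail as
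$$F(t)=c_d(1-t^2)^{\frac{d-1}2}\int_0^1y^{\frac{d-3}2}(1-y+t^2y)^{-\frac12}\,dy .$$
Levels $p>1/12$ need no cells once $\Gamma\ge12$. For $p\le1/12$, choose $t$ with $F(t)=p$. Then $\Omega_p=B_t^m$.

The integral decreases in $t$, so $p\le(1-t^2)^{(d-1)/2}$. Consequently,
$$\frac{t^2}{1-t^2}\le p^{-\frac2{d-1}}-1\le\frac{2\log(1/p)}{d-1}\,p^{-\frac2{d-1}}.$$
Put $\tau=p^{2/(d-1)}/(2\log(e/p))\le\frac12$. Replacing $t$ by $(1-\tau)t$ increases the integral by a factor of at most two. Hence
$$F((1-\tau)t)\le2\Big(1+\frac{2\tau t^2}{1-t^2}\Big)^{\frac{d-1}2}p\le2ep<6p .$$
It follows that $\Omega_{6p}+B^m_{\tau t}\subset\Omega_p$. Lemma C.2, with $r=m$, $T=T'=t$ and $\varepsilon=\tau t$, gives
$$\Gamma_\nu(p)\le Cp^{-\frac{m-1}{d-1}}\log^C(e/p).$$
Substituting into (5) proves Corollary 4.3. ∎

## D. Proof of Theorem 5.3

Let the labels be fair signs, independent of the inputs. If $f$ and $-f$ are both stable, subtracting their signed gaps gives
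$$\mathrm{Gap}\ge\frac2n\Big|\sum_iy_i\bar f(x_i)\Big|.\tag{12}$$
The constant networks $\pm1$ have sharpness one, so $\mathbb E\,\mathrm{Gap}\ge cn^{-1/2}$. This settles bounded $N$. From now on, $N$ is large in terms of $m$ and $\eta$, and $L=\log N$.

**Step 1: the distribution.** Choose unit vectors $u_1,\dots,u_G\in\mathbb R^r$ at mutual distance at least $20L\sqrt\sigma$, with
$$c\min\{N,(L\sqrt\sigma)^{-(r-1)}\}\le G\le N .$$
Draw the clean patches independently. Each picks a uniform *site* $a\in\{1,\dots,G\}$ and equals $u_a/2+\sqrt\sigma\,U$, where $U$ is uniform in the ball of radius $\frac12$ in $u_a^\perp\cap\mathbb R^r$. Add noise $\sigma g$, and write $g_1=u_a^\top g$.

For a small constant $c_0$, put
$$p=\min\{N^{-\gamma},\ c_0/(JG)\}.$$
Define $t$ by $\mathbb P(g_1>t)=Gp$. Since $c_0/N\le Gp\le c_0$, we have $0\le t\le L$.

Each site has affine coordinates $\zeta^a(z)=(\zeta_1,\zeta')\in\mathbb R\times\mathbb R^{m-1}$. The first is
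$$\zeta_1=L^2\Big(t-\frac{u_a^\top z-1/2}{\sigma}\Big).$$
The vector $\zeta'$ consists of the component of $z$ in $u_a^\perp\cap\mathbb R^r$ divided by $\sqrt\sigma$, and the component in $\mathbb R^{m-r}$ divided by $\sigma$. The filters of site $a$ will be
$$\phi(s-\zeta_1-\omega^\top\zeta'),\qquad|s|\le3,\quad\|\omega\|\le1.\tag{13}$$

**Step 2: the filters fire rarely.** Consider a patch with $\|g\|\le L$. If it comes from a site $b\ne a$, put $\Delta=\|u_a-u_b\|/\sqrt\sigma\ge20L$. In the coordinates of site $a$,
$$\zeta_1\ge\Delta^2/4-\Delta/2-L\ge4\Delta,\qquad\|\zeta'\|\le\Delta/2+1/2+L\le\Delta .$$
So it activates no filter of site $a$.

If it comes from site $a$, then $\zeta_1=L^2(t-g_1)$ and $\|\zeta'\|\le2L$. It can activate (13) only if $g_1\ge t-3/L$, and the activation is at most $2L^3$.

Call a patch *exposed at $a$* if it comes from site $a$ and has $g_1\ge t-3/L$. The Gaussian hazard rate is at most $t+1$ on $(-\infty,t]$, so this has probability at most $Cp$. Choose $c_0$ so that $CJGp\le\frac12$.

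Let $n_{ia}$ count the patches of example $i$ exposed at $a$, and put $K=\max\{1,Np\}$. By Gaussian and Chernoff tail bounds, the following event $\mathcal E$ has probability at least $1-N^{-2}$:
$$\|g\|\le L\text{ for all patches},\qquad\max_i\sum_an_{ia}\le L^2,\qquad\max_a\sum_in_{ia}\le L^2K .$$

**Step 3: selecting examples.** At each site, place $\asymp\ell^{-m}$ grid cubes of side $\ell=c_1K^{-1/m}$ inside $\{\|\zeta\|\le\frac14\}$, where $c_1$ is a small constant.

Given the site, $\zeta_1$ and $\zeta'$ are independent. On this ball their densities are at least $cGp/L^2$ and $c$, respectively. A patch therefore comes from site $a$ and falls in a given cube with probability at least $cp\ell^m/L^2$. Such a patch is exposed.

An example *claims* a cube of site $a$ if it has exactly one exposed patch, and that patch comes from site $a$ and lies in the cube. This has probability at least $cJp\ell^m/L^2$. Since $Np\ell^m\le1$, some example claims the cube with probability at least $cNp\ell^m/L^2$.

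Select the first claimant of each claimed cube. Let $I_a$ be the set selected at site $a$, and let $\zeta^{(i)}$ be the coordinates of the exposed patch of $i\in I_a$. The sets $I_a$ are disjoint and do not depend on the labels. As $\sum_a|I_a|\le n$ and $GNp\ge c_0$,
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_a|I_a|\Big]\ge cGNp/L^2.\tag{14}$$

**Step 4: fitting their labels.** Let $\psi$ be the $(m+1)$-st derivative of a smooth function supported in $(-1,1)$, chosen so that $\psi(0)=1$. Let $\chi$ be a smooth probability density supported in $B_1^{m-1}$. Define
$$\Psi(\zeta)=\int\chi(\omega)\,\psi(\zeta_1+\omega^\top\zeta')\,d\omega .$$
Then $\Psi(0)=1$, and $\Psi$ vanishes when $|\zeta_1|>1+\|\zeta'\|$. Integrating by parts $m+1$ times in the direction of $\zeta'$ gives $|\Psi(\zeta)|\le C(1+\|\zeta\|)^{-m-1}$.

There is at most one selected point per cube. Hence
$$F_a(\zeta)=\sum_{i\in I_a}y_i\,\Psi\big((\zeta-\zeta^{(i)})/\ell\big)$$
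is bounded by $C$.

Put $\rho_\omega(s)=\sum_{i\in I_a}y_i\psi\big((s-(1,\omega)^\top\zeta^{(i)})/\ell\big)$, which is supported in $[-3,3]$. Two integrations by parts express $F_a$ through the filters (13):
$$F_a(\zeta)=\iint\chi(\omega)\,\rho_\omega''(s)\,\phi(s-\zeta_1-\omega^\top\zeta')\,ds\,d\omega .\tag{15}$$
Each single term of $F_a$ has such a representation too. On $\mathcal E$, each term therefore vanishes at all training patches not exposed at $a$.

Let $W_a=\iint\chi|\rho_\omega''|$. Take moments over the labels only. The inequalities of Minkowski, Khintchine and Cauchy–Schwarz give
$$\big(\mathbb E_yW_a^{4L}\big)^{1/(4L)}\le C\sqrt{L\,|I_a|\,\ell^{-3}}\le C\sqrt L\,K^{\frac{m+3}{2m}}.$$
Because $m\ge3$, we have $K\le N^{1-\gamma}=N^{2m/(3m+3)}$. By Markov's inequality and a union bound, except with conditional probability $N^{-3}$,
$$KW_a\le C\sqrt L\,N\qquad\text{for all }a.\tag{16}$$

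Put $\varrho=L^{-12}$ and
$$f(x)=\varrho\sum_j\sum_aF_a(\zeta^a(\pi_jx)).$$
On $\mathcal E$ we have $|f(x_i)|\le C\varrho L^2\le\frac12$. Each selected example has only one exposed patch, so
$$\mathbb E_y\sum_iy_if(x_i)=\varrho\sum_a|I_a|.\tag{17}$$

**Step 5: stability.** Assume $\mathcal E$ and (16). Replace (15) by Riemann sums whose nodes put no training patch on an activation boundary. The training predictions and the total coefficient masses $W_a$ change by arbitrarily little.

Realize a term with coefficient $\kappa$ in the form (3) as follows. Take the readout $\operatorname{sign}(\kappa)\sqrt{\varrho J|\kappa|}$, and multiply the preactivation in (13) by $\sqrt{\varrho J|\kappa|}$. Set $\beta=0$.

The gradient of $f(x_i)$ in the parameters of site $a$ has norm at most $CL^3n_{ia}\sqrt{\varrho W_a/J}$. Let $\dot\theta=(\dot\theta_a)$ be a unit perturbation of the parameters other than $\beta$. By Cauchy–Schwarz,
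$$\frac1n\sum_i\big(\nabla_\theta f(x_i)^\top\dot\theta\big)^2\le\frac{C\varrho L^6}{N}\sum_i\Big(\sum_an_{ia}\Big)\Big(\sum_an_{ia}W_a\|\dot\theta_a\|^2\Big)\le C\varrho L^{21/2}=o(1).$$
Including $\beta$, the Gauss–Newton part of the Hessian has norm $1+o(1)$.

The residual part is block diagonal over filters. The residuals are at most two, the patches have norm at most $1+L$, and each filter fires on at most $L^2K$ patches. Each block thus has norm at most $CL^3K/N=o(1)$.

The same estimates hold for $-f$. Since $2/\eta>1$, both networks are stable for large $N$.

Finally, combine (12), (14) and (17). The failure of (16) costs at most $CN^{-3}$, which is negligible. We obtain
$$\mathbb E\,\mathrm{Gap}\ge cL^{-14}JGp=cL^{-14}\min\{JGN^{-\gamma},\,c_0\}.$$
The lower bound on $G$ completes the proof. ∎

## E. Proof of Theorem 6.1

For a fixed network $h$, let $\widetilde R(h)=\mathbb E[\widehat R(h)\mid\xi_1,\dots,\xi_n]$. We bound $\widehat R-\widetilde R$ and $\widetilde R-R$ separately.

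**Sampling the noise.** Each receptive field meets fewer than $m^2$ others. The theorem of Hajnal & Szemerédi (1970) states that a graph of maximum degree less than $s$ has a proper $s$-coloring whose class sizes differ by at most one. The fields therefore split into at most $m^2$ nonempty classes of pairwise disjoint fields, each of size at least $J/(2m^2)$.

Condition on $\xi_1,\dots,\xi_n$ and fix a class. Its pairs $(\pi_jx_i,y_{ij})$ are independent, and there are at least $N/(2m^2)$ of them. Their average patch law is a Gaussian mixture as in Appendix C.2, so it satisfies (11).

Every term of (8) is positive semidefinite. Stability for the full loss thus implies (8) for this class, with $\eta/(2m^2)$ in place of $\eta$. This condition does not involve the targets.

Set a target to zero whenever $\|\pi_j\epsilon_i\|>\sqrt m+2\sqrt{\log N}$, an event of probability at most $N^{-2}$. By Cauchy–Schwarz, this changes the expected uniform deviation by at most $CM^2/N$.

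Now apply Theorem 4.2 to each class, with one patch per example and $\delta=1/(2N)$. Averaging over the classes gives
$$\mathbb E\sup_{\Theta_{\rm BEoS}}|\widehat R-\widetilde R|\lessapprox M^2(1+1/\eta)\,\sigma^{-(r-1)/2}N^{-\gamma}.$$

**Sampling the clean data.** We adapt the argument of Goldfeld et al. (2020) for smoothed empirical measures. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_m)$. Define
$$U_i(z)=\frac1J\sum_j\big(1,\ y_{ij}(z),\ \|y_{ij}(z)\|^2\big)\,\varphi_\sigma(z-\pi_jx_{0,i}),\qquad y_{ij}(z)=Y_j\Big(\xi_i,\frac{z-\pi_jx_{0,i}}\sigma\Big).$$
The functions $U_i$ are i.i.d. Expanding the square shows that $\widetilde R(h)$ is the integral of the inner product of $(\|\bar h\|^2,-2\bar h,1)$ with $n^{-1}\sum_iU_i$. Hence
$$\mathbb E\sup_h|\widetilde R(h)-R(h)|\le\frac{CM^2}{\sqrt n}\int\big(\mathbb E\|U_1(z)\|^2\big)^{1/2}dz .$$

Let $S$ be as in Appendix C.2, and put $W(z)=\exp(\operatorname{dist}(z,S)/\sigma)$. Then $\int W^{-1}\le C\sigma^{m-r}$. Jensen's inequality in $j$, the bound on the targets, and the substitution $z=\pi_jx_{0,1}+\sigma g$ give
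$$\int W\|U_1\|^2\le C\sigma^{-m}\int e^{\|g\|}(1+\|g\|)^4e^{-\|g\|^2}dg\le C\sigma^{-m}.$$
By Cauchy–Schwarz, $\int(\mathbb E\|U_1\|^2)^{1/2}\le C\sigma^{-r/2}$. This proves (6).

**Lower bounds.** Take the distribution of Theorem 5.3 for $nJ$ examples with one patch each, and draw all patches and targets independently from it. The patchwise problem is then identical to that one. This gives the term $\min\{1,\sigma^{-(r-1)/2}(nJ)^{-\gamma}\}$.

Alternatively, give all patches of an example one common random sign. The constant networks $\pm1$ and (12) then give $cn^{-1/2}$. The worst case is at least the larger of the two terms, and hence at least half their sum. ∎
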